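\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\Yc{\mathcal{Y}}
\def\Nc{\mathcal{N}}
\def\Hc{\mathcal{H}}
\def\Wc{\mathcal{W}}
\def\thd{\theta^\dagger}
\def\Pid{\Pi_\dagger}
\def\ud{u^\dagger}
\def\eps{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}

\title{Global convergence of bi-level inversion from linearized stability on time windows,
with application to reaction law discovery from one flux sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general theory of Landweber-type methods for nonlinear ill-posed problems requires an
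initial guess close to the solution. We remove this requirement for a class of time-dependent
problems. Each step of the proposed bi-level iteration uses the data only up to the time at
which the accumulated residual reaches a threshold. We assume that the linearization \emph{at
the true parameter} is conditionally H\"older stable on all initial time windows, with exponent
above $1/2$, and that the linearization error is quadratic in the same seminorms. With threshold
$\sqrt\delta$, the output then converges strongly to a solution as the noise level $\delta$
tends to zero, from \emph{every} initial guess. The bound $1/2$ is sharp.

We verify the assumptions for the recovery of a reaction law $\Pi\in H^s(\R)$, with integer
$s\geq5$ and $\Pi(0)=0$, from the flux at one boundary point of a smooth bounded domain of any
dimension. The boundary temperature is raised linearly from equilibrium, at least as fast as the
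true reaction heats. We obtain the optimal sup-norm error rate on the attained temperature range.
If the heating is strictly faster, we also obtain the tangential cone condition for this
restricted measurement. A second application is one-dimensional waveform inversion, for smooth
media and sources whose onset has finite order $n\geq3$.
\end{abstract}

\section{Introduction}

We consider an evolution equation
\begin{equation}\label{pde}
\dot u(t)+f(t,\theta,u(t))=0\quad t\in(0,T),\qquad u(0)=u_0,
\end{equation}
in which the parameter $\theta$ belongs to a Hilbert space $X$ and is unknown. A linear sensor
$L$ records the state over time. With the solution map $S:\theta\mapsto u$, the task is to solve
\begin{equation}\label{ip}
G(\theta)=y,\qquad G=L\circ S:X\to\Yc=L^2(0,T;Y),
\end{equation}
given data $y^\delta$ with $\|y^\delta-y\|_\Yc\leq\delta$.

The Landweber iteration solves \eqref{ip} by gradient steps on the data misfit. Its analysis by
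Hanke, Neubauer and Scherzer \cite{HNS} needs the \emph{tangential cone condition}
\begin{equation}\label{tcc}
\|G(\theta)-G(\hat\theta)-G'(\theta)(\theta-\hat\theta)\|\leq\eta\|G(\theta)-G(\hat\theta)\|,
\qquad\eta<1/2,
\end{equation}
on a ball containing a solution and the initial guess. De Hoop, Qiu and Scherzer \cite{HQS}
obtain local convergence from H\"older stability instead. Nguyen's \emph{bi-level} methods
\cite{N1,N2} replace $S$ by a lower-level iteration, under conditions of the type \eqref{tcc}.

Three features of \cite{N2} motivate the present work. Firstly, \eqref{tcc} is verified there for
an unknown reaction law when the whole state is observed; see \cite{KNS} for other parabolic
problems. The case of an infinite-dimensional unknown with restricted measurements is posed as
an open question. Secondly, the verification gives only a small ball, whereas the experiments
succeed from the initial guess zero. Thirdly, the lower-level states are compared with the
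\emph{incremental load method}, which reaches a distant elastic equilibrium through nearby ones.
This suggests asking whether loading the \emph{data} incrementally can make the upper-level
globally convergent.

Fitting early data first is an old practice in seismic inversion \cite{KCL}. A related device is
the causal weighting of Wang, Sankaran and Perdikaris \cite{WSP}, who damp the residual of a
neural PDE solver once it has accumulated in time. We are not aware of a global convergence
theorem for such strategies for infinite-dimensional ill-posed problems. Global methods of other
kinds exist for particular equations. They include layer stripping \cite{BB}, source extension for
a transmission problem \cite{SCM}, and convexification, in which a Carleman weight makes a
specially constructed functional convex on a prescribed bounded set; see \cite{Kli} and its
references. The closest abstract result is due to Stefanov and Uhlmann \cite{SU}: linearized
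stability with H\"older exponent above $1/2$ and a quadratic remainder imply \emph{local}
nonlinear stability. We use their absorption argument.

For reaction laws, uniqueness and fixed point methods with overposed boundary data in one space
dimension go back to \cite{DR,PR}. Final time data are treated in \cite{KR}, and families of
boundary inputs in \cite{KU}. For elliptic equations, \cite{KLWZ} uses the flux at one point
along a load path, and distinguishes laws whose difference changes sign finitely often. A recent
survey is \cite{Buk}.\\[0.5ex]

\noindent\textbf{Contribution.}
Algorithm \ref{alg} cuts off the residual at the time when its norm reaches a threshold $\eps$,
and then takes a Landweber step. Under Assumption \ref{ass}, whose only stability requirement
concerns the linear operator $G'(\thd)$, we prove the following.

For an initial error of any size $R$, every step reduces the error, provided that $\eps$ is below
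an explicit number $\eps_R$ and above eight times the noise level (Theorem \ref{thm:global}). The
number of truncated steps is bounded in terms of $R$ and $\eps$. In both applications, $1/\eps_R$
is a power of $R$ up to a constant. The choice $\eps=\sqrt\delta$ needs no knowledge of $R$, and
gives strong convergence as $\delta\to0$ to the solution nearest to the initial guess (Theorem
\ref{thm:reg}). Both results allow inexact lower-level solutions.

We then verify the assumption for reaction law discovery from one experiment and one flux sensor,
in any dimension (Theorem \ref{thm:reaction}). The law has at least $H^5$ regularity and vanishes
at the initial temperature. The boundary temperature is a linear ramp that keeps up with the true
reaction. No sign, monotonicity or range condition is imposed on the iterates. The algorithm
attains the optimal sup-norm rate. When the ramp is strictly faster than the reaction,
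\eqref{tcc} holds in a ball, which answers the question of \cite{N2} for this measurement.

Finally, the same algorithm recovers a smooth one-dimensional wave speed from one reflection
trace, starting from any model in a suitable Sobolev space, if the source has an onset of finite
order $n\geq3$ (Theorem \ref{thm:wave}).\\[0.5ex]

\noindent\textbf{Outline.}
Section \ref{sec:frame} states the algorithm and the assumptions, and Section \ref{sec:conv}
proves convergence. Sections \ref{sec:reaction} and \ref{sec:wave} contain the applications.
Section \ref{sec:out} lists what remains open.

\subsubsection*{Function space and notation}
\begin{itemize}[label=,leftmargin=0cm]
\item $X$ and $Y$ are real Hilbert spaces, and $G:X\to\Yc$ is continuously Fr\'echet
differentiable. The true parameter is $\thd$. We set $y=G(\thd)$ and $A=G'(\thd)$, with null
space $\Nc(A)$.
\item For $0\leq t\leq T$, $\|v\|_t$ is the norm of $L^2(0,t;Y)$. For an operator $B:X\to\Yc$,
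$\|B\|_t:=\sup_{\|\zeta\|\leq1}\|B\zeta\|_t$. A dot denotes the time derivative of a state.
\item On intervals whose length lies between two fixed positive numbers, we use the
Gagliardo--Nirenberg inequalities \cite{Nir}, for integers $k\geq1$ and $s\geq2$:
\begin{align}
\|v^{(k)}\|_\infty&\leq C\|v\|_{L^2}^{\frac{2}{2k+3}}\|v\|_{W^{k+1,\infty}}^{\frac{2k+1}{2k+3}},
\label{GN1}\\
\|v\|_{C^1}&\leq C\|v\|_\infty^{\frac{2s-3}{2s-1}}\|v\|_{H^s}^{\frac{2}{2s-1}}.\label{GN2}
\end{align}
\end{itemize}

\section{The bi-level framework with incremental loading}\label{sec:frame}

Algorithm \ref{alg} keeps the two levels and the sequential initialization of \cite{N2}. The new
element is the loading rule \eqref{load}.

\begin{algorithm}[ht]
\caption{\textbf{Bi-level iteration with incremental data loading}}\label{alg}
Choose any $\theta^0\in X$ and a threshold $\eps>8\delta>0$. For $j=0,1,\dots$:\\[0.5ex]
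\{Lower-level\} Starting from the previous state, compute an approximation $\widetilde u^j$ of
$S(\theta^j)$. Let $\widetilde A_j:X\to\Yc$ be the resulting bounded linear approximation of
$G'(\theta^j)$, and $r^j:=L\widetilde u^j-y^\delta$. Set
\begin{equation}\label{load}
\boxed{\;t_j:=\max\{t\in[0,T]:\|r^j\|_t\leq\eps\}\;}\qquad
\rho_j:=\|r^j\|_{t_j}=\min\{\eps,\|r^j\|_T\}.
\end{equation}
The required precision is
\begin{equation}\label{lower}
\|L\widetilde u^j-G(\theta^j)\|_{t_j}+\|\widetilde A_j-G'(\theta^j)\|_{t_j}
\leq\eps\max\{\rho_j,\delta\}.
\end{equation}
\{Upper-level\} If $\rho_j\leq8\delta$, set $j_*:=j$ and stop. Otherwise update
\begin{equation}\label{upper}
\theta^{j+1}=\theta^j-\omega_jd^j,\qquad
d^j:=\widetilde A_j^*\big(\mathbf 1_{(0,t_j)}r^j\big),\qquad
\omega_j:=\min\Big\{1,\frac{\rho_j^2}{2\|d^j\|^2}\Big\}.
\end{equation}
\end{algorithm}

We put $\omega_j=1$ if $d^j=0$. Exact solvers satisfy \eqref{lower}; an inexact one is given in
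Remark \ref{rem:lower}. A step is called \emph{truncated} if $t_j<T$, in which case
$\rho_j=\eps$. All other steps are ordinary Landweber steps. Since $\eps>8\delta$, the stopping
rule is the discrepancy principle on the full interval.

\subsubsection*{Main assumptions}
The seminorm $|\xi|_t$ below measures the part of a perturbation $\xi$ that the true experiment
has probed by time $t$.

\begin{assumption}\label{ass}
There are seminorms $|\cdot|_t$ on $X$ for $t\in[0,T]$, an exponent $\gamma\in(1/2,1]$, and for
every $R\geq1$ a constant $K_R\geq R$, such that the following hold for all
$\|\xi\|,\|\zeta\|\leq R$ and $t\in[0,T]$.
\begin{enumerate}[label=A.\arabic*]
\item\label{A1} The map $t\mapsto|\xi|_t$ is continuous and bounded by $K_R$.
\item\label{A2} The linearization at $\thd$ is conditionally stable:
$|\xi|_t\leq K_R\|A\xi\|_t^\gamma$.
\item\label{A3} If $|\xi|_t\leq1/K_R$, then
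$\|(G'(\thd+\xi)-A)\zeta\|_t\leq K_R|\xi|_t\big(|\xi|_t+|\zeta|_t\big)$.
\end{enumerate}
\end{assumption}

\begin{remark}[Local minima are allowed]
Take $X=\R$, $Y=\mathbb C\cong\R^2$ and $G(\theta)(t)=e^{i\theta t}$. Then
$\|A\xi\|_t=t^{3/2}|\xi|/\sqrt3$ and $\|(G'(\thd+\xi)-A)\zeta\|_t\leq t^{5/2}|\xi||\zeta|$. Thus
Assumption \ref{ass} holds with $|\xi|_t=t|\xi|$ and $\gamma=2/3$. The misfit
$\|G(\thd+\xi)-y\|_T^2=2T-2\sin(\xi T)/\xi$ has infinitely many strict local minima. Hence the
assumption does not make the untruncated iteration globally convergent.
\end{remark}

\begin{remark}[The exponent is sharp]
Take $X=Y=\R$, $G(\theta)(t)=\theta-\theta^2$ and $\thd=0$. Then \ref{A1}--\ref{A3} hold with
$|\xi|_t=t^{1/4}|\xi|$ and $\gamma=1/2$. Algorithm \ref{alg} with exact solvers never leaves
$\theta^0=1/2$, whatever the threshold.
\end{remark}

\section{Global convergence}\label{sec:conv}

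Assumption \ref{ass} is in force throughout this section. For $R\geq1$ we write $K=K_R$ and define
\begin{equation}\label{epsR}
a_R:=(25K^3)^{-\frac{\gamma}{2\gamma-1}},\qquad
\eps_R:=\frac12\Big(\frac{a_R}{4K}\Big)^{1/\gamma},\qquad\text{so that}\quad
\eps_R\leq a_R\leq\frac1{25K^3}\leq\frac1{25R}.
\end{equation}

\subsection{Causality effect}

At time zero, every parameter has distance zero from $\thd$ in the seminorm. This allows us to
start the local argument of \cite{SU} at any parameter and to continue it for as long as the
residual is small.

\begin{proposition}[Cone condition on windows]\label{prop:cone}
Let $\theta=\thd+\xi$ with $\|\xi\|\leq R$, and let $t\in[0,T]$ satisfy
$\rho:=\|G(\theta)-y\|_t\leq2\eps_R$. Then
\begin{gather}
\|A\xi\|_t\leq2\rho,\qquad|\xi|_t\leq2K\rho^\gamma\leq a_R/2,\qquad
\|G'(\theta)\|_t\leq\|A\|+1,\label{stab}\\
\|G(\theta)-y-G'(\theta)\xi\|_t\leq\min\big\{\rho/8,\;12K^3\rho^{2\gamma}\big\}.\label{cone}
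\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1.} Assume in addition that $a:=|\xi|_t\leq a_R$. We apply \ref{A3} to the pairs
$(\lambda\xi,\xi)$. Integration over $\lambda\in[0,1]$, and the case $\lambda=1$, give
\begin{equation}\label{taylor}
\|G(\theta)-y-A\xi\|_t\leq Ka^2,\qquad\|(G'(\theta)-A)\xi\|_t\leq2Ka^2.
\end{equation}
By \ref{A2}, $a^{1/\gamma}\leq K^2\|A\xi\|_t$. Hence
\[
Ka^2\leq K^3a_R^{2-1/\gamma}\|A\xi\|_t=\tfrac1{25}\|A\xi\|_t.
\]
With \eqref{taylor}, this yields $\|A\xi\|_t\leq\frac{25}{24}\rho$ and $Ka^2\leq\rho/24$. Using
\ref{A2} again, $a\leq2K\rho^\gamma\leq2K(2\eps_R)^\gamma=a_R/2$. The left side of \eqref{cone}
is at most $3Ka^2$, which proves \eqref{cone}. Finally, \ref{A1} and \ref{A3} give
$\|G'(\theta)-A\|_t\leq Ka(a+K)\leq1$.

\emph{Step 2.} Suppose that $|\xi|_t>a_R$. Since $|\xi|_0=0$ by \ref{A2}, continuity gives
$t'<t$ with $|\xi|_{t'}=a_R$. As $\|G(\theta)-y\|_{t'}\leq\rho$, Step 1 applies at $t'$ and gives
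$|\xi|_{t'}\leq a_R/2$. This is a contradiction, so the extra assumption always holds.
\end{proof}

\begin{corollary}[Global identifiability]\label{cor:unique}
The solution set of \eqref{ip} in $X$ is $\thd+\Nc(A)$. Assumption \ref{ass} holds at each of its
points, with the same $A$, $\gamma$ and seminorms.
\end{corollary}

\begin{proof}
If $G(\thd+\xi)=y$, then \eqref{stab} with $R\geq\|\xi\|$ and $t=T$ gives $A\xi=0$. Conversely,
let $An=0$. Then $|n|_t=0$ for all $t$ by \ref{A2}. So $G(\thd+n)=y$ by \eqref{taylor} and
$G'(\thd+n)=A$ by \ref{A3}. Since $|\xi+n|_t=|\xi|_t$, the assumption holds at $\thd+n$ with the
constants $K_{R+\|n\|}$.
\end{proof}

\subsection{Globalization effect}

The rule \eqref{load} always selects a window on which Proposition \ref{prop:cone} applies. We can
therefore use the monotonicity argument of \cite{HNS} at any distance from $\thd$.

\begin{theorem}[Global convergence]\label{thm:global}
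Let Assumption \ref{ass} hold, let $\theta^0\in X$ be arbitrary, and let
$R\geq\max\{1,\|\theta^0-\thd\|\}$. Run Algorithm \ref{alg} with $0<8\delta<\eps\leq\eps_R$, and
put $M:=\|A\|+2$. Then:
\begin{enumerate}[label=\roman*)]
\item The error $\|\theta^j-\thd\|$ decreases at every step, and
\begin{equation}\label{sum}
\sum_{j<j_*}\rho_j^2\leq4M^2R^2.
\end{equation}
\item The algorithm stops after $j_*\leq M^2R^2/(16\delta^2)$ steps. At most $4M^2R^2/\eps^2$ of
them are truncated.
\item The output satisfies
\begin{equation}\label{output}
\|G(\theta^{j_*})-y\|_T\leq10\delta,\qquad\|A(\theta^{j_*}-\thd)\|_T\leq20\delta,\qquad
|\theta^{j_*}-\thd|_T\leq20K_R\delta^\gamma.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $e^j=\theta^j-\thd$. Suppose that $\|e^j\|\leq R$ and that the algorithm does not stop at
$j$, so $\delta<\rho_j/8$. By \eqref{lower},
\begin{equation}\label{trueres}
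\|G(\theta^j)-y\|_{t_j}\leq\rho_j+\delta+\eps\rho_j\leq2\rho_j\leq2\eps_R.
\end{equation}
Hence Proposition \ref{prop:cone} applies at $t_j$. From \eqref{lower}, \eqref{cone} and
$R\eps\leq1/25$,
\[
\|\widetilde A_je^j-r^j\|_{t_j}\leq R\eps\rho_j+\frac{2\rho_j}8+\delta\leq\frac{\rho_j}2.
\]
It follows that $(d^j,e^j)=(r^j,\widetilde A_je^j)_{L^2(0,t_j;Y)}\geq\rho_j^2/2$. Since
$\omega_j\|d^j\|^2\leq\rho_j^2/2$,
\[
\|e^{j+1}\|^2=\|e^j\|^2-2\omega_j(d^j,e^j)+\omega_j^2\|d^j\|^2
\leq\|e^j\|^2-\tfrac12\omega_j\rho_j^2.
\]
Moreover, \eqref{stab} and \eqref{lower} give $\|d^j\|\leq M\rho_j$, so $\omega_j\geq1/(2M^2)$.
Induction and summation prove i). Claim ii) follows from \eqref{sum}, because $\rho_j>8\delta$ in
all steps and $\rho_j=\eps$ in the truncated ones.

At the stopping index we have $t_{j_*}=T$, and \eqref{lower} gives
$\|G(\theta^{j_*})-y\|_T\leq9\delta+8\eps\delta\leq10\delta\leq2\eps_R$. Now \eqref{stab}
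yields iii).
\end{proof}

\subsection{Regularization effect}

A threshold that tends to zero with the noise eventually lies below every $\eps_R$. The iteration
then has no noise-free counterpart, so the usual comparison with exact data is unavailable. We
compare different residual levels of a single run instead.

\begin{theorem}[Regularization from every initial guess]\label{thm:reg}
Let Assumption \ref{ass} hold. Choose $\eps=\eps(\delta)$ with $\eps\to0$ and $\delta/\eps\to0$
as $\delta\to0$, for example $\eps=\sqrt\delta$. Let $\theta^0\in X$ be arbitrary and let
$\bar\theta$ be the solution of \eqref{ip} nearest to $\theta^0$. Then Algorithm \ref{alg} stops
for all sufficiently small $\delta$, and
\[
\|\theta^{j_*}-\bar\theta\|_X\to0\qquad\text{as }\delta\to0.
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor:unique} we may take $\thd=\bar\theta$, so that $e^0\perp\Nc(A)$. Fix
$R\geq\max\{1,\|e^0\|\}$ and an integer $N\geq2$. Constants $C$ are independent of $N$ and
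$\delta$. Let $\delta$ be so small that $8\delta N^N<\eps\leq\eps_R$. Theorem \ref{thm:global}
then applies.

For $k=0,\dots,N$, let $j_k$ be the first index with $\rho_j\leq8\delta N^k$. Then
$j_N\leq\dots\leq j_0=j_*$. By \eqref{sum}, there is $k<N$ with
\[
\sum_{j_{k+1}\leq j<j_k}\rho_j^2\leq C/N.
\]
Put $\beta=8\delta N^k$ and $z=e^{j_k}$. We have $\rho_j>\beta$ for $j<j_k$, and $\rho_j>N\beta$
for $j<j_{k+1}$. Therefore
\begin{equation}\label{levels}
\beta\sum_{j<j_k}\rho_j\leq\frac1N\sum_{j<j_{k+1}}\rho_j^2+\sum_{j_{k+1}\leq j<j_k}\rho_j^2
\leq\frac CN.
\end{equation}
Since $\beta<\eps$, we have $t_{j_k}=T$ and $\|G(\theta^{j_k})-y\|_T\leq2\beta$. Thus
$\|Az\|_T\leq4\beta$ by \eqref{stab}, and $|z|_t\leq C\beta^\gamma$ for all $t$ by \ref{A2}.

For $j<j_k$, \eqref{trueres} and \eqref{stab} give $|e^j|_{t_j}\leq\min\{C\rho_j^\gamma,1/K\}$.
By \ref{A3}, \eqref{lower} and $\beta<\rho_j\leq\eps$,
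\[
\|\widetilde A_jz\|_{t_j}\leq4\beta+C\rho_j^{2\gamma}+R\eps\rho_j
\leq4\beta+C\eps^{2\gamma-1}\rho_j.
\]
We now use the monotonicity of the error, the identity $z=e^0-\sum_{j<j_k}\omega_jd^j$, and
\eqref{sum}, \eqref{levels}:
\[
\|e^{j_*}\|^2\leq\|z\|^2\leq(e^0,z)+\sum_{j<j_k}\rho_j\|\widetilde A_jz\|_{t_j}
\leq(e^0,z)+\frac CN+C\eps^{2\gamma-1}.
\]
As $\delta\to0$, $z$ stays bounded and $Az\to0$. Since $e^0$ lies in the closure of the range of
$A^*$, we get $(e^0,z)\to0$. Hence $\limsup_{\delta\to0}\|e^{j_*}\|^2\leq C/N$ for every $N$.
\end{proof}

\begin{discussion}[Relation to the incremental load method]
In \cite{N2}, the parameter acts as the load for the state. Here the record
$y^\delta|_{(0,t_j)}$ acts as the load for the parameter. No loading schedule is prescribed, and
$t_j$ may decrease if a step spoils the earlier fit. Unlike in layer stripping, no part of the
parameter is frozen. Errors do not accumulate from one window to the next, because the same
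quantity $\|\theta^j-\thd\|$ decreases on all of them.
\end{discussion}

\section{Application to reaction law discovery from one sensor}\label{sec:reaction}

\subsection{Reaction-diffusion under a temperature ramp}

Let $\Omega\subset\R^d$, $d\geq1$, be a bounded smooth domain with outer normal $\nu$, and fix
$x_0\in\partial\Omega$. A sample at equilibrium is heated through its boundary, and the flux is
recorded at $x_0$:
\begin{equation}\label{rd}
\begin{gathered}
\dot u-\Delta u+\Pi(u)=0\quad\text{in }(0,T)\times\Omega,\qquad
u|_{\partial\Omega}=t,\qquad u(0)=0,\\
G(\Pi):=\partial_\nu u(\cdot,x_0)\in L^2(0,T).
\end{gathered}
\end{equation}
The parameter space is
\[
X:=\{\Pi\in H^s(\R):\Pi(0)=0\},\qquad s\geq5\text{ an integer}.
\]
We call a true law $\Pid\in X$ \emph{admissible} if
\begin{equation}\label{adm}
\Pid\geq-1\quad\text{on }[0,T].
\end{equation}
For a ramp $\beta t$, rescaling $u$ turns \eqref{adm} into $\Pid\geq-\beta$ on $[0,\beta T]$. So
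every law in $X$ is admissible on any bounded range of positive temperatures if the ramp is fast
enough. The Fisher, Lane--Emden and Zeldovich--Frank-Kamenetskii laws tested in \cite{N2} are
nonnegative on $[0,1]$. After a cut-off they are admissible for $T\leq1$.

In this section, constants depend only on $\Omega$, $x_0$, $T$, $s$ and an upper bound for
$\|\Pid\|_X$.

\begin{theorem}[Reaction law discovery]\label{thm:reaction}
Let $\Pid\in X$ be admissible. Then \eqref{rd} satisfies Assumption \ref{ass} with
\[
|\xi|_t=t^{3/2}\|\xi'\|_{C[0,t]},\qquad\gamma=7/12,\qquad K_R=CR.
\]
Hence Theorems \ref{thm:global} and \ref{thm:reg} apply to every initial law $\Pi^0\in X$.
Moreover:
\begin{enumerate}[label=\roman*)]
\item A law $\Pi\in X$ satisfies $G(\Pi)=y$ if and only if $\Pi=\Pid$ on $[0,T]$.
\item In the setting of Theorem \ref{thm:global},
\[
\|\Pi^{j_*}-\Pid\|_{C[0,T]}\leq CR^{\frac3{2s+2}}\,\delta^{\frac{2s-1}{2s+2}}.
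\]
No method achieves a better order in $\delta$ uniformly over the admissible laws in the unit
ball around $\Pid$.
\item If $\Pid>-1$ on $[0,T]$, then for every $\eta>0$ there is a ball around $\Pid$ in $X$ on
which the inequality in \eqref{tcc} holds for all pairs of laws.
\end{enumerate}
\end{theorem}

\subsubsection*{Functional framework}
Put $Q_t=(0,t)\times\Omega$ and $m=2(d+2)$. We use the maximum principle, Hopf's lemma, and the
$L^m$ and Schauder estimates for the heat equation \cite[Chapter IV]{LSU}. The gradient of a
$W^{2,1}_m$ function is H\"older continuous, with exponents $1/2$ in space and $1/4$ in time
\cite[Lemma II.3.3]{LSU}.

Suppose that $\dot v-\Delta v+cv=f$ in $Q_t$ with zero initial and boundary values, and that
$t\|c\|_\infty\leq\Lambda$. The maximum principle and the bound
$\|\nabla e^{t\Delta}\|_{L^\infty\to L^\infty}\leq Ct^{-1/2}$ for the Dirichlet heat semigroup give
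\begin{equation}\label{sup}
\|v\|_\infty+t^{1/2}\|\nabla v\|_\infty+\|\partial_\nu v(\cdot,x_0)\|_t
\leq Ce^{2\Lambda}\,t\,\|f\|_\infty.
\end{equation}

Each $\Pi\in X$ is bounded together with four derivatives. So \eqref{rd} has a unique solution
in $W^{2,1}_m(Q_T)$. The implicit function theorem shows that $G$ is continuously differentiable,
with
\begin{equation}\label{lin}
G'(\Pi)\xi=\partial_\nu p(\cdot,x_0),\qquad\dot p-\Delta p+\Pi'(u)p=-\xi(u),\qquad
p|_{\partial\Omega}=0,\quad p(0)=0.
\end{equation}

Let $\ud$ be the true state. We choose coordinates with $\nu(x_0)=-e_d$ and, for $0<t\leq T$,
rescale
\[
\Omega_t:=t^{-1/2}(\Omega-x_0),\qquad U_t(\tau,x):=t^{-1}\ud(t\tau,x_0+\sqrt t\,x),\quad
\tau\in[0,1].
\]
Then $\dot U_t-\Delta U_t=-\Pid(tU_t)$ and $U_t=\tau$ on $\partial\Omega_t$. The domains
$\Omega_t$ are uniformly smooth and tend to the half-space $\{x_d>0\}$ as $t\to0$. Convergence of
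functions on them is understood locally, after flattening the boundary.

Let $Z(\varrho):=(1-\varrho,1)\times(\Omega_t\cap B_\varrho(0))$. For fixed small
$\varrho'<\varrho''$ and $v$ vanishing on $\partial\Omega_t$, the local $L^m$ estimate reads
\begin{equation}\label{loc}
\|v\|_{W^{2,1}_m(Z(\varrho'))}+\|\partial_\nu v(\cdot,0)\|_{C^{1/4}[1-\varrho',1]}
\leq C\big(\|\dot v-\Delta v\|_{L^m(Z(\varrho''))}+\|v\|_{L^m(Z(\varrho''))}\big),
\end{equation}
with $C$ independent of $t$.

\subsection{Linearized stability}

The proof of \ref{A2} has two ingredients. At positive times, the sensor reads off the law at the
current boundary temperature, up to a more regular term. Near time zero, this term is as large as
the leading one, and we use the self-similar profile
\[
V(x):=\frac1{\sqrt{4\pi}}\int_0^\infty z^2e^{-(x+z)^2/4}\,dz.
\]
It is positive and decreasing, with $V(0)=1$ and $V'(0)=-2/\sqrt\pi$. It is also log-concave,
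because marginals of log-concave functions are log-concave \cite{Pre}.

\begin{lemma}[True state]\label{lem:state}
We have $0\leq\ud(t,\cdot)\leq t$ and $c\sqrt t\leq y(t)\leq C\sqrt t$ on $[0,T]$, with $c>0$. As
$t\to0$, $U_t$ and its gradient converge locally uniformly to
$U_0(\tau,x):=\tau V(x_d/\sqrt\tau)$ and its gradient. The convergence is uniform over bounded
sets of admissible laws.
\end{lemma}

\begin{proof}
The function $0$ is a subsolution because $\Pid(0)=0$, and $t$ is a supersolution by
\eqref{adm}. The upper bound on $y$ is \eqref{sup} applied to $\ud-t$.

The functions $U_t-\tau$ are bounded, vanish on the parabolic boundary and have bounded sources.
So they are locally bounded in $W^{2,1}_m$, up to $\tau=0$. Since $|\Pid(tU_t)|\leq Ct$, every
limit of $U_t$ as $t\to0$ is a bounded caloric function on the half-space with boundary value
$\tau$ and initial value $0$. The only such function is $U_0$. This argument allows the law to
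vary with $t$.

In particular $t^{-1/2}y(t)=\partial_\nu U_t(1,0)\to2/\sqrt\pi$, which gives the lower bound for
small $t$. For the remaining times, let $\Lambda\geq\|\Pid'\|_\infty$. The function
$w=t-\ud\geq0$ satisfies
\[
\dot w-\Delta w+\Lambda w\geq1+\Pid(t)\geq(1-\Lambda t)_+.
\]
Hence $w\geq\underline w$, where $\underline w$ solves the corresponding equation with source
$(1-\Lambda t)_+$ and zero data. Thus $y(t)\geq-\partial_\nu\underline w(t,x_0)$. The right side
is continuous, and positive for $t>0$ by Hopf's lemma.
\end{proof}

\begin{lemma}[Sensor response]\label{lem:sensor}
There is $\varrho\in(0,1)$ such that for all $\xi\in X$ and $t\in(0,T]$, the function $r=A\xi$
satisfies
\begin{equation}\label{upperr}
t^{-1/2}|r(t)|+t^{1/2}|r'(t)|\leq C\|\xi\|_{C[0,t]},\qquad
t^{1/2}|r''(t)|\leq C\|\xi'\|_{C[0,t]},
\end{equation}
and $E:=\xi-yr'$ satisfies
\begin{equation}\label{holder}
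|E(t)-E((1-h)t)|\leq Ch^{1/4}\|\xi\|_{C[0,t]},\qquad0\leq h\leq\varrho.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and write $U=U_t$. By the local Schauder estimates, the derivatives
$\partial_\tau^k\partial_x^\alpha U$ with $2k+|\alpha|\leq4$ are bounded on $Z(1/2)$, uniformly in
$t$. Lemma \ref{lem:state} gives $\partial_\nu U(1,0)\geq c$. So there is a small $\varrho>0$,
independent of $t$, with $|\nabla U|\geq c/2$ on $Z(4\varrho)$.

\emph{Step 1: a corrector.} Let $k\in\{1,2\}$ and $\zeta\in C^1[0,1]$. Suppose that
$v\in W^{2,1}_m(Z(2\varrho))$ vanishes on $\partial\Omega_t$ and solves
\[
\dot v-\Delta v=-\dot U^k\zeta'(U)+f.
\]
Put $b=\dot U^k/|\nabla U|^2$ and $w=b\int_\tau^U\zeta(\sigma)\,d\sigma$. Then $w$ vanishes on
$\partial\Omega_t$, and
\[
\dot w-\Delta w=-\dot U^k\zeta'(U)+\big(b\dot U-b\Delta U-2\nabla b\cdot\nabla U\big)\zeta(U)
-b\,\zeta(\tau)+(\dot b-\Delta b)\int_\tau^U\zeta.
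\]
Since $0\leq U\leq1$, all terms but the first are bounded by $C\|\zeta\|_{C[0,1]}$. On the
boundary, $\dot U=1$ and $\nabla U=(\partial_\nu U)\nu$. Therefore
$\partial_\nu w=\zeta(\tau)/\partial_\nu U$. Applying \eqref{loc} to $v-w$ and multiplying by
$\partial_\nu U(\cdot,0)$, we obtain
\begin{equation}\label{corr}
\big\|(\partial_\nu U\,\partial_\nu v)(\cdot,0)-\zeta\big\|_{C^{1/4}[1-\varrho,1]}
\leq C\big(\|\zeta\|_{C[0,1]}+\|f\|_{L^m(Z(2\varrho))}+\|v\|_{L^m(Z(2\varrho))}\big).
\end{equation}

\emph{Step 2.} Let $p$ solve \eqref{lin} at $\Pid$. Set
$P(\tau,x)=t^{-1}p(t\tau,x_0+\sqrt t\,x)$, $\hat\xi(\sigma)=\xi(t\sigma)$ and $q=t\Pid'(tU)$. Then
\begin{equation}\label{P}
\dot P-\Delta P+qP=-\hat\xi(U),\qquad\partial_\nu P(\tau,0)=t^{-1/2}r(t\tau).
\end{equation}
The functions $q$, $\dot q$, $\ddot q$ are uniformly bounded on $Z(1/2)$. Difference quotients
in $\tau$ and \eqref{loc} show that $\dot P$ and $\ddot P$ are locally in $W^{2,1}_m$. From
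\eqref{sup} we get the bound on $|r(t)|$ and $|P|\leq C\|\hat\xi\|_{C[0,1]}$. Two applications of
\eqref{loc} then give
\[
\|P\|_{W^{2,1}_m(Z(3\varrho))}\leq C\|\hat\xi\|_{C[0,1]},\qquad
\|\dot P\|_{W^{2,1}_m(Z(2\varrho))}\leq C\|\hat\xi\|_{C^1[0,1]}.
\]

First use \eqref{corr} with $v=\dot P$, $k=1$, $\zeta=\hat\xi$ and $f=-\partial_\tau(qP)$. The
function on its left side is $-E(t\tau)$, and its right side is at most $C\|\xi\|_{C[0,t]}$. This
proves \eqref{holder}. Since $y(t)\geq c\sqrt t$, it also proves the bound on $r'$.

Next use \eqref{corr} with $v=\ddot P$, $k=2$, $\zeta=\hat\xi'$ and
$f=-\ddot U\hat\xi'(U)-\partial_\tau^2(qP)$. As $\xi(0)=0$, it gives
$t^{3/2}|r''(t)|\leq C\|\hat\xi\|_{C^1[0,1]}\leq Ct\|\xi'\|_{C[0,t]}$.
\end{proof}

The next lemma treats the limit $t\to0$. Its last step is a continuous version of the classical
Enestr\"om--Kakeya argument.

\begin{lemma}[Half-space uniqueness]\label{lem:half}
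Let $\xi\in C[0,1]$ satisfy $|\xi(\sigma)|\leq\sigma^{1/5}$. Let $P$ be the bounded solution of
$\dot P-\Delta P=-\xi(U_0)$ in $(0,1)\times\{x_d>0\}$ with zero initial and boundary values. If
$\partial_\nu P(\cdot,0)=0$, then $\xi=0$.
\end{lemma}

\begin{proof}
The solution depends only on $(\tau,x_d)$. By the method of images, the hypothesis says that
\[
\int_0^\tau\!\!\int_0^\infty\frac{x\,e^{-x^2/(4(\tau-\tau'))}}{(\tau-\tau')^{3/2}}\,
\xi\big(\tau'V(x/\sqrt{\tau'})\big)\,dx\,d\tau'=0,\qquad0<\tau\leq1.
\]
The substitution $\tau'=\tau(1-\lambda^2)$, $x=\sqrt\tau\,\lambda z$ turns this into
\[
\int_0^\infty ze^{-z^2/4}\int_0^1\xi\big(\tau e^{-\ell_z(\lambda)}\big)\,d\lambda\,dz=0,\qquad
\ell_z(\lambda):=-\log(1-\lambda^2)-\log V\Big(\frac{z\lambda}{\sqrt{1-\lambda^2}}\Big).
\]
Both $-\log V$ and $\lambda/\sqrt{1-\lambda^2}$ are convex and increasing. So $\ell_z$ is a convex
increasing bijection from $[0,1)$ to $[0,\infty)$, with $\ell_z'(0)=2z/\sqrt\pi$. Consequently
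\[
k(\ell):=\int_0^\infty\frac{ze^{-z^2/4}}{\ell_z'(\ell_z^{-1}(\ell))}\,dz,\qquad\ell\geq0,
\]
is positive, bounded, continuous and \emph{nonincreasing}, with integral $2$. With
$\varphi(a)=\xi(e^{-a})$, we have
\[
\int_0^\infty\varphi(a+\ell)k(\ell)\,d\ell=0\qquad\text{for all }a\geq0.
\]

Write $k(\ell)=k(0)\mu((\ell,\infty))$ with a probability measure $\mu$ on $(0,\infty)$, and put
$\Phi(a)=\int_a^\infty\varphi$. Fubini's theorem gives $\Phi(a)=\int\Phi(a+\ell)\,d\mu(\ell)$. The
number $B=\sup_{a\geq0}e^{a/5}|\Phi(a)|$ is finite and satisfies $B\leq B\int e^{-\ell/5}d\mu$.
The last integral is less than one. So $B=0$, and $\xi=0$.
\end{proof}

\begin{lemma}[Inverse estimate]\label{lem:inverse}
For $\xi\in X$, $r=A\xi$ and $t\in(0,T]$,
\[
\|\xi\|_{C[0,t]}\leq Ct^{1/5}J(t),\qquad J(t):=\sup_{0<\sigma\leq t}\sigma^{3/10}|r'(\sigma)|.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:state}, $|y(\sigma)r'(\sigma)|\leq C\sigma^{1/5}J(\sigma)$. So \eqref{holder}
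implies, for $0\leq h\leq\varrho$,
\begin{equation}\label{osc}
|\xi(\sigma)-\xi((1-h)\sigma)|\leq Ch^{1/4}\|\xi\|_{C[0,\sigma]}+C\sigma^{1/5}J(\sigma).
\end{equation}

\emph{Step 1: short windows.} We claim that
$\sup_{0<\sigma\leq t}\sigma^{-1/5}|\xi(\sigma)|\leq CJ(t)$ for all $t$ below some $t_0>0$.
Otherwise there are $t_n\to0$, a bounded sequence of admissible laws, and $\xi_n\in X$ such that
this supremum equals one and $J_n(t_n)\to0$. The supremum is attained because
$\xi_n(\sigma)=O(\sigma)$. After decreasing $t_n$, it is attained at $t_n$. The functions
$\hat\xi_n(\sigma):=t_n^{-1/5}\xi_n(t_n\sigma)$ on $[0,1]$ then satisfy
\[
|\hat\xi_n(\sigma)|\leq\sigma^{1/5},\qquad|\hat\xi_n(1)|=1,\qquad
|\hat\xi_n(\sigma)-\hat\xi_n((1-h)\sigma)|\leq Ch^{1/4}+CJ_n(t_n).
\]
Each $\hat\xi_n$ is continuous and $J_n(t_n)\to0$, so the sequence is equicontinuous on $[0,1]$.
A subsequence converges uniformly to some $\xi_\infty$ with $|\xi_\infty(\sigma)|\leq\sigma^{1/5}$
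and $|\xi_\infty(1)|=1$.

Let $P_n$ solve \eqref{P} at scale $t_n$ with source $-\hat\xi_n(U_{t_n})$ and zero data. These
functions are uniformly bounded, and locally bounded in $W^{2,1}_m$ up to $\tau=0$. Their
potentials tend to zero. By Lemma \ref{lem:state}, a subsequence converges locally uniformly, with
gradients, to the solution $P$ of Lemma \ref{lem:half} for $\xi_\infty$. Since $r_n(0)=0$,
\[
|\partial_\nu P_n(\tau,0)|=t_n^{-7/10}|r_n(t_n\tau)|\leq\tfrac{10}7J_n(t_n)\to0.
\]
Lemma \ref{lem:half} now gives $\xi_\infty=0$, a contradiction.

\emph{Step 2: long windows.} Fix $h\in(0,\varrho]$ with $Ch^{1/4}\leq1/2$ in \eqref{osc}. Taking
the supremum over $\sigma\leq t$ gives
\[
\|\xi\|_{C[0,t]}\leq2\|\xi\|_{C[0,(1-h)t]}+CJ(t).
\]
For $t\in[t_0,T]$, a bounded number of iterations leads to a window covered by Step 1.
\end{proof}

\begin{proposition}[Linearized stability]\label{prop:linstab}
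For all $\xi\in X$ and $t\in(0,T]$,
\begin{equation}\label{linstab}
|\xi|_t\leq C\|\xi\|_X^{5/12}\|A\xi\|_t^{7/12},\qquad
\|\xi\|_{C[0,T]}\leq C\|\xi\|_X^{\frac3{2s+2}}\|A\xi\|_T^{\frac{2s-1}{2s+2}}.
\end{equation}
\end{proposition}

\begin{proof}
By homogeneity, let $\|\xi\|_X=1$. Put $r=A\xi$ and
\[
N_0=t^{-1}\|\xi\|_{C[0,t]},\qquad N_1=\|\xi'\|_{C[0,t]},\qquad D=t^{-2}\|r\|_t.
\]
For $\sigma\leq t$, consider $\lambda\mapsto r(\sigma\lambda)$ on $[1/2,1]$. Its $L^2$ norm is at
most $\sigma^{-1/2}\|r\|_t$. By \eqref{upperr}, its $W^{2,\infty}$ norm is at most
$C\sigma^{3/2}N_1$. So \eqref{GN1} with $k=1$ gives
\[
\sigma|r'(\sigma)|\leq C\sigma^{7/10}\|r\|_t^{2/5}N_1^{3/5},\qquad\text{that is,}\qquad
J(t)\leq C\|r\|_t^{2/5}N_1^{3/5}.
\]
Lemma \ref{lem:inverse} then yields $N_0\leq CD^{2/5}N_1^{3/5}$.

Since $\xi(0)=0$, the function $\lambda\mapsto t^{-1}\xi(t\lambda)$ is bounded in $H^s(0,1)$,
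uniformly in $t$. So \eqref{GN2} gives $N_1\leq CN_0^{(2k-3)/(2k-1)}$ for $k=5$ and for $k=s$.
Combining the two inequalities,
\[
N_0\leq CD^{\frac{2k-1}{2k+2}},\qquad N_1\leq CD^{\frac{2k-3}{2k+2}}.
\]
With $k=5$, the second bound gives $|\xi|_t=t^{3/2}N_1\leq Ct^{1/3}\|r\|_t^{7/12}$. With $k=s$ and
$t=T$, the first bound gives the other claim.
\end{proof}

\subsection{Tangential cone condition and global convergence}

\begin{proof}[Proof of Theorem \ref{thm:reaction}]
Condition \ref{A1} is clear, and \ref{A2} is Proposition \ref{prop:linstab}.

\emph{Step 1: condition \ref{A3}.} Let $\|\xi\|,\|\zeta\|\leq R$ and $|\xi|_t\leq1/(C_1R)$, with
$C_1$ large. Put $a=\|\xi'\|_{C[0,t]}$ and $b=\|\zeta'\|_{C[0,t]}$. Since $a\leq CR$, we have
$(ta)^3=|\xi|_t^2\,a\leq1$. Let $u$ be the state for $\Pi=\Pid+\xi$. On $Q_t$, where
$0\leq\ud\leq t$, the difference $e=u-\ud$ solves
\[
\dot e-\Delta e+ce=-\xi(\ud),\qquad|c|\leq C+a+CR|e|,\qquad|\xi(\ud)|\leq ta,
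\]
with $c=\int_0^1\Pi'(\ud+\lambda e)\,d\lambda$. As long as $R|e|\leq1$, we have $t|c|\leq C$, and
\eqref{sup} gives
\[
|e|\leq Ct^2a\leq C|\xi|_t\leq1/(2R).
\]
By continuity in time, these bounds hold on all of $Q_t$. It follows that $t|\Pi'(u)|\leq C$ and
\[
|\Pi'(u)-\Pid'(\ud)|\leq a+CR|e|\leq CRa,\qquad
|\zeta(u)-\zeta(\ud)|\leq b|e|+CR|e|^2\leq CRt^2a(a+b).
\]

Let $p$ and $\hat p$ solve \eqref{lin} in the direction $\zeta$, at $\Pid$ and $\Pi$ respectively.
By \eqref{sup}, $|p|\leq Ct^2b$. The difference $v=\hat p-p$ solves
\[
\dot v-\Delta v+\Pi'(u)v=-\big(\zeta(u)-\zeta(\ud)\big)-\big(\Pi'(u)-\Pid'(\ud)\big)p.
\]
The source is bounded by $CRt^2a(a+b)$. So \eqref{sup} gives
\[
\|(G'(\Pi)-A)\zeta\|_t\leq CRt^3a(a+b)=CR\,|\xi|_t\big(|\xi|_t+|\zeta|_t\big).
\]
This proves \ref{A3}.

\emph{Step 2: claims i) and ii).} By \eqref{lin}, Lemma \ref{lem:state} and \eqref{linstab},
$\Nc(A)$ consists of the functions in $X$ that vanish on $[0,T]$. So i) is Corollary
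\ref{cor:unique}. The error bound in ii) follows from \eqref{output} and \eqref{linstab}.

For the lower bound, take $0\leq\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$, and put
\[
\xi_h(\sigma)=c\,h^{s-1/2}\psi\big((\sigma-T)/h\big).
\]
For a fixed small $c$ and all small $h$, we have $\|\xi_h\|_X<1$, and $\Pid+\xi_h$ is admissible.
By \eqref{upperr}, $A\xi_h$ vanishes on $[0,T-h]$ and its derivative is $O(h^{s-1/2})$. Hence
$\|A\xi_h\|_T\leq Ch^{s+1}$, and \eqref{taylor} gives
\[
\|G(\Pid+\xi_h)-y\|_T\leq Ch^{s+1}+Ch^{2s-3}\leq Ch^{s+1}.
\]
Choose $h$ so that the right side equals $\delta$. Both laws are then consistent with the data
$y^\delta=y$. At $T$ they differ by $ch^{s-1/2}$, which is a fixed multiple of
$\delta^{(2s-1)/(2s+2)}$. Any method has at least half this error for one of them.

\emph{Step 3: claim iii).} Every law $\hat\Pi$ in a small ball around $\Pid$ is admissible. Our
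constants are uniform over bounded sets of admissible laws. So Proposition \ref{prop:cone} holds
with $\hat\Pi$ as the true law, with $R=1$, $t=T$ and one common constant $K$. By continuity of
$G$, we can shrink the ball so that $\rho=\|G(\Pi)-G(\hat\Pi)\|_T$ satisfies $\rho\leq2\eps_1$ and
$12K^3\rho^{1/6}\leq\eta$ for all pairs in it. Then \eqref{cone} is the desired inequality.
\end{proof}

\begin{remark}[A global lower-level]\label{rem:lower}
No nonlinear solver is needed for \eqref{lower}. Start from $u_0=\widetilde u^{j-1}$, or from zero
if $j=0$, and solve
\[
\dot u_{k+1}-\Delta u_{k+1}=-\Pi^j(u_k)
\]
with the initial and boundary values of \eqref{rd}. All these states are bounded by $CR$, and the
maximum principle gives
\[
\|u_k-S(\Pi^j)\|_\infty\leq CR\,\frac{(CRT)^k}{k!}\leq2^{-k}e^{CR}.
\]
Put $\widetilde u^j=u_k$ and define $\widetilde A_j$ by \eqref{lin} with $u_k$ in place of $u$. By
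\eqref{sup}, the left side of \eqref{lower} is at most $2^{-k}e^{CR}$, with a larger $C$. Since
$\eps\delta>8\delta^2$, it suffices to make $O(R+\log(1/\delta))$ linear heat solves per upper
step.
\end{remark}

\section{Application to waveform inversion}\label{sec:wave}

Local minima of the misfit are a well-known obstacle in waveform inversion \cite{SCM}. Consider a
layered medium with source and receiver at $x=0$:
\begin{equation}\label{wave}
e^{\theta(x)}\ddot u-\partial_x^2u=g(t)\delta_0(x),\quad x\in\R,\qquad u=0\text{ for }t<0,\qquad
G(\theta):=u(\cdot,0)\in L^2(0,T).
\end{equation}
The source is $g(t)=t_+^ng_0(t)$, with an integer $n\geq3$, $g_0\in C^\infty(\R)$ and
$g_0(0)\neq0$. It may oscillate arbitrarily. We take
\[
X:=\{\theta\in H^s(\R):\theta=0\text{ on }(-\infty,0]\},\qquad s\geq n+3\text{ an integer}.
\]
Let $\psi(x)=\int_0^xe^{\thd/2}$ be the true travel time. The depth probed by time $t$ is
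$h(t):=\psi^{-1}(t/2)$.

\begin{theorem}[Waveform inversion]\label{thm:wave}
Let $\thd\in X\cap C^\infty(\R)$. Then \eqref{wave} satisfies Assumption \ref{ass} with
\[
|\xi|_t=\|\xi\|_{C[0,h(t)]},\qquad\gamma=\frac{2s-1}{2s+2n+2},\qquad K_R=CR^2,
\]
where $C$ depends on $\thd$, $g$, $s$ and $T$. Hence Theorems \ref{thm:global} and \ref{thm:reg}
apply to every initial model $\theta^0\in X$, with error $O(\delta^\gamma)$ uniformly on
$[0,h(T)]$.
\end{theorem}

\begin{proof}
Condition \ref{A1} is clear, and $\gamma>1/2$ because $s>n+2$.

\emph{Step 1: differentiability.} Let $\Hc^k$ be the space of functions in
$H^k(-\infty,T;L^2(\R))$ that vanish for $t<0$. For $\theta\in L^\infty(\R)$, let $\Wc_\theta f$
be the causal solution of $e^\theta\ddot v-\partial_x^2v=f$. The energy estimate, applied to time
derivatives, gives
\[
\|\Wc_\theta f\|_{\Hc^{k+1}}\leq C\|f\|_{\Hc^k},\qquad
\|(\Wc_\theta f)(\cdot,0)\|_T\leq C\|f\|_{\Hc^0},
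\]
uniformly for bounded $\|\theta\|_\infty$. The free wave $u^0=\frac12\int_0^{t-|x|}g$ lies in
$\Hc^4$. Therefore
\[
u=u^0+\Wc_\theta\big((1-e^\theta)\ddot u^0\big)\in\Hc^3,\qquad
p:=-\Wc_\theta(\zeta e^\theta\ddot u)\in\Hc^2\quad\text{for }\zeta\in L^\infty(\R).
\]
For two media $\theta_1$, $\theta_2$ we have
\begin{align*}
u_1-u_2&=-\Wc_{\theta_2}\big((e^{\theta_1}-e^{\theta_2})\ddot u_1\big),\\
p_1-p_2&=-\Wc_{\theta_2}\big(\zeta(e^{\theta_1}\ddot u_1-e^{\theta_2}\ddot u_2)
+(e^{\theta_1}-e^{\theta_2})\ddot p_1\big).
\end{align*}
The first identity gives $\|u_1-u_2\|_{\Hc^2}\leq C\|\theta_1-\theta_2\|_\infty$, and then shows
that $G$ is differentiable on $L^\infty(\R)$ with $G'(\theta)\zeta=p(\cdot,0)$. The second gives,
on bounded subsets of $L^\infty(\R)$,
\begin{equation}\label{wavelip}
\|(G'(\theta_1)-G'(\theta_2))\zeta\|_T\leq C\|\theta_1-\theta_2\|_\infty\|\zeta\|_\infty.
\end{equation}

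\emph{Step 2: condition \ref{A3}.} Let $\|\xi\|,\|\zeta\|\leq R$ and $a=|\xi|_t$. Put
$c_0=e^{-(\|\thd\|_\infty+1)/2}$ and $\bar h=h(t)+Ta/(4c_0)$. On $[0,\bar h]$,
\[
|\xi|\leq CRa,\qquad|\zeta|\leq|\zeta|_t+CRa.
\]
Assume $CRa\leq1$. In the medium $\thd+\xi$, the two-way travel time to $\bar h$ is then at least
\[
te^{-a/2}+2c_0\big(\bar h-h(t)\big)\geq t.
\]
In the true medium it is also at least $t$. By finite speed of propagation, neither
$G'(\thd+\xi)\zeta$ nor $A\zeta$ changes on $(0,t)$ when $\xi$ and $\zeta$ are set to zero beyond
$\bar h$. Now \eqref{wavelip} gives \ref{A3} with $K_R=CR^2$.

\emph{Step 3: condition \ref{A2}.} We use the classical reduction to a Volterra equation; compare
\cite{BB}. Let $\Gamma$ solve \eqref{wave} at $\thd$ with $g$ replaced by a Dirac impulse. For
$x\geq0$, it vanishes for $t<\psi(x)$, is smooth on $\{t\geq\psi(x)\}$, and equals
$\frac12e^{-\thd(x)/4}$ on the front. This is Riemann's representation for smooth coefficients
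\cite[Chapter V]{CH}. We have $u=g*\Gamma$, with convolution in time, and reciprocity gives
\[
r:=A\xi=-g*B'',\qquad B(t)=\int_0^{h(t)}\kappa(t,x)\xi(x)\,dx,
\]
where
\[
\kappa(t,x)=e^{\thd(x)}\int_{\psi(x)}^{t-\psi(x)}\Gamma(t',x)\Gamma(t-t',x)\,dt'.
\]
The kernel $\kappa$ is smooth on $\{t\geq2\psi(x)\}$. At $x=h(t)$, it satisfies $\kappa=0$ and
$h'(t)\partial_t\kappa=1/8$. With $\chi=\xi\circ h$, it follows that
\[
r^{(n+1)}(t)=-\frac{n!\,g_0(0)}8\,\chi(t)+\int_0^t\kappa_1(t,t')\chi(t')\,dt'
\]
for a smooth kernel $\kappa_1$. Gronwall's inequality, and one more differentiation, give
\[
|\xi|_t=\|\chi\|_{C[0,t]}\leq C\|r^{(n+1)}\|_{C[0,t]},\qquad
\|r\|_{C^{n+2}[0,t]}\leq C\|\chi\|_{C^1[0,t]}.
\]

Extension by zero to negative times keeps $r$ in $C^{n+2}$ and $\chi$ in $H^s$. We may therefore
apply \eqref{GN1} with $k=n+1$ and \eqref{GN2} on $[-1,t]$, with constants independent of $t$.
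For $\|\xi\|_X=1$ this yields
\[
|\xi|_t\leq C\|r\|_t^{\frac2{2n+5}}\,|\xi|_t^{\frac{2n+3}{2n+5}\cdot\frac{2s-3}{2s-1}}.
\]
Rearranging gives $|\xi|_t\leq C\|r\|_t^\gamma$, and \ref{A2} follows by homogeneity.
\end{proof}

\section{Outlook}\label{sec:out}

For problems with a quadratic linearization error in the sense of \ref{A3}, we have reduced global
convergence of a Landweber-type method to a linear estimate at the true parameter. We have proved
this estimate for one parabolic and one hyperbolic problem. Several questions remain.

\begin{itemize}
\item Final time data, which are also used in \cite{N2}, carry no time ordering. Our results do
not cover them. Nor do they cover problems with only logarithmic stability.
\item The powers of $R$ in \eqref{epsR} and the Sobolev indices have not been optimized, and we
report no numerical experiments. It would be useful to know how large $\eps$ can be in practice.
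\item Section \ref{sec:conv} does not use that $t$ is physical time. It could be the load level in
a hyperelastic test. Proving \ref{A2} for an unknown stored energy along a load path is a natural
next step.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BB} K.~P. Bube, R. Burridge. The one-dimensional inverse problem of reflection
seismology. SIAM Rev. 25 (1983).
\bibitem{Buk} V. Bukshtynov. State-dependent inverse problems in PDE-constrained optimization: a
survey of computational methods and applications. arXiv:2601.10920.
\bibitem{CH} R. Courant, D. Hilbert. \emph{Methods of Mathematical Physics, Vol. II}.
Interscience, 1962.
\bibitem{HQS} M.~V. de Hoop, L. Qiu, O. Scherzer. Local analysis of inverse problems: H\"older
stability and iterative reconstruction. Inverse Problems 28 (2012).
\bibitem{DR} P. DuChateau, W. Rundell. Unicity in an inverse problem for an unknown reaction term
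in a reaction-diffusion equation. J. Differential Equations 59 (1985).
\bibitem{HNS} M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber
iteration for nonlinear ill-posed problems. Numer. Math. 72 (1995).
\bibitem{KNS} B. Kaltenbacher, T.~T.~N. Nguyen, O. Scherzer. The tangential cone condition for
some coefficient identification model problems in parabolic PDEs. arXiv:1908.01239.
\bibitem{KR} B. Kaltenbacher, W. Rundell. On the identification of a nonlinear term in a
reaction-diffusion equation. arXiv:1905.12067.
\bibitem{KLWZ} Y. Kian, H. Liu, L.-L. Wang, G.-H. Zheng. Determination and reconstruction of a
semilinear term from point measurements. arXiv:2411.09922.
\bibitem{KU} Y. Kian, G. Uhlmann. Recovery of nonlinear terms for reaction diffusion equations
from boundary measurements. arXiv:2011.06039.
\bibitem{Kli} M.~V. Klibanov, T.~T. Le, L.~H. Nguyen, A. Sullivan, L. Nguyen.
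Convexification-based globally convergent numerical method for a 1D coefficient inverse problem
with experimental data. arXiv:2104.11392.
\bibitem{KCL} P. Kolb, F. Collino, P. Lailly. Pre-stack inversion of a 1-D medium. Proc. IEEE 74
(1986).
\bibitem{LSU} O.~A. Lady\v zenskaja, V.~A. Solonnikov, N.~N. Ural'ceva. \emph{Linear and
Quasi-linear Equations of Parabolic Type}. AMS, 1968.
\bibitem{N1} T.~T.~N. Nguyen. Bi-level iterative regularization for inverse problems in nonlinear
PDEs. arXiv:2308.16617.
\bibitem{N2} T.~T.~N. Nguyen. Sequential bi-level regularized inversion with application to
hidden reaction law discovery. arXiv:2409.03834.
\bibitem{Nir} L. Nirenberg. On elliptic partial differential equations. Ann. Scuola Norm. Sup.
Pisa 13 (1959).
\bibitem{PR} M.~S. Pilant, W. Rundell. An inverse problem for a nonlinear parabolic equation.
Comm. Partial Differential Equations 11 (1986).
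\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. Acta Sci. Math.
(Szeged) 34 (1973).
\bibitem{SU} P. Stefanov, G. Uhlmann. Linearizing non-linear inverse problems and an application
to inverse backscattering. J. Funct. Anal. 256 (2009). arXiv:0809.0270.
\bibitem{SCM} W.~W. Symes, H. Chen, S.~E. Minkoff. Solution of an acoustic transmission inverse
problem by extended inversion. arXiv:2201.08891.
\bibitem{WSP} S. Wang, S. Sankaran, P. Perdikaris. Respecting causality for training
physics-informed neural networks. Comput. Methods Appl. Mech. Engrg. 421 (2024).
\end{thebibliography}

\end{document}
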